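# Inverse Dynamics Provably Generalize over Large Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Action representations are often learned by predicting which action caused an observed transition. We determine what this supervised signal is worth. Suppose the inverse dynamics are a softmax whose logits are arbitrary in the transition and linear in a raw $d$-dimensional description of the action. Let $\kappa$ be the effective number of outcomes that the actions can produce. For a policy class $\Pi$ and a class $\mathcal G$ containing the true inverse dynamics, we give an algorithm with regret

$$\tilde O\Big(\sqrt{\kappa T\ln|\Pi|}+\sqrt{\kappa dT\ln|\mathcal G|}\Big)$$

over $T$ one-step decisions. Each term is necessary up to logarithms. The bound does not depend on the number of actions or the size of the logits. It needs no forward model, and values need not be linear or smooth in the action. The same method removes the number of actions from the sample complexity of long-horizon problems with low Bellman rank. A variant uses only offline supervised learning oracles.

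## 1. Introduction

Many decision problems have far more actions than consequences. A robot with $n$ binary actuators has $2^n$ actions, yet each one only moves it within a plane. A recommender can show an enormous number of slates, yet the user clicks at most one item. An agent that knew which actions have similar effects could learn about all of them by trying a few.

Chandak et al. (2019) proposed to learn this similarity by supervised learning. They fit a softmax model of the *inverse dynamics*, the distribution of the action given two consecutive states, and obtained large empirical gains. Their theory covers representability and asymptotic convergence. It leaves open the claim that motivates the method: that predicting actions from transitions reduces the experience needed with a large action set.

Later theory does not settle this claim. Guarantees for large action sets typically assume that values are linear or smooth in the action, that a forward model can be learned, or that the effect of every action is already known. An inverse model provides none of these. It does not say which next states occur, and it can be arbitrarily wrong about actions that the agent does not take.

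We show that an inverse model is nevertheless enough, provided that it is refit on-policy. By Bayes' rule, it gives importance weights that share one observed transition among all the actions that could have caused it. The difficulty is deciding which weights to trust. We draw actions from the model's own posterior and count how many draws are needed to express a given action as a small linear combination of them. We then shrink that action's weight according to the count.

After the background and related work, we present these contributions:

- A reduction from policy learning to supervised learning of the inverse dynamics. Its regret is independent of the number of actions, for any policy class and adversarial losses (Theorem 1).
- A reward-free way to collect one dataset that evaluates every policy. It can replace uniform action sampling inside other algorithms (Theorem 2).
- A variant that makes polynomially many calls to offline oracles (Theorem 3).
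- A sample complexity bound for low Bellman rank with combinatorial or continuous actions, without Bellman completeness (Theorem 4).
- Lower bounds showing that both regret terms are necessary, that a narrow embedding does not remove $d$, and that non-adaptive pretraining can be exponentially worse (Theorem 5).

## 2. Background

We consider Markov decision processes (MDPs) with state set $\mathcal S$, action set $\mathcal A$ and unknown transition function $P(s'|s,a)$. We write sums over states. For continuous states, read densities and integrals instead. The class $\Pi$ is a finite set of deterministic policies. For a transition $z=(s,s')$ we write $\pi(z)=\pi(s)$.

Each action has a known raw description $x(a)\in\mathbb R^d$ whose first coordinate is $1$. For example, $x(a)$ may list the actuators that are switched on. It says nothing about what they do.

The basic problem has $T$ rounds. In round $t$, the environment fixes a start-state distribution $\rho_t$ and a loss function $\ell_t(z)\in[0,1]$. Both may be random and may depend on the past. The agent selects $\pi_t$ and observes a transition $z_t\sim p_{t,\pi_t}$, where

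$$p_{t,\pi}(s,s')=\rho_t(s)P(s'|s,\pi(s)).$$

It also observes $\ell_t(z_t)$. The action taken is $A_t=\pi_t(z_t)$, and the regret is

$$\mathrm{Reg}=\sum_{t=1}^T\ell_t(z_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\mathbf E_{z\sim p_{t,\pi}}[\ell_t(z)].$$

We write $\mathbf E_t$ for expectation given the past, $\rho_t$ and $\ell_t$. When $\rho_t$ is the same in every round, we write $p_\pi$ and $\mathbf E_\pi$. Throughout, $\delta\in(0,1/4)$, and $\tilde O$ hides logarithmic factors, none of which involve $|\mathcal A|$. Section 5 treats longer horizons.

## 3. Related Work

**Action Representations:** Dulac-Arnold et al. (2015) use given action embeddings, and Chandak et al. (2019) learn them from inverse dynamics. We keep the latter's supervised objective. We use the learned model to share feedback among actions rather than to decode actions, so our results are not an analysis of their algorithm.

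**Known Effects:** When every policy's outcome distribution is known, McMahan & Streeter (2009) obtain regret $O(\sqrt{\kappa T\ln|\Pi|})$, and $\kappa$ is their complexity measure. Metelli et al. (2021) and Eldowa et al. (2024) develop this setting under the name mediator feedback. In our problem, both the outcome distributions and their ratios are unknown.

**Hindsight Weights:** Importance weights built from an action posterior appear in hindsight credit assignment (Harutyunyan et al., 2019) and in off-policy evaluation (Saito & Joachims, 2022). Our unshrunk weights are theirs. We know of no earlier exploration guarantee for such weights when the posterior is learned and the action set is exponentially large.

**Large Action Sets:** Zhu et al. (2022) assume that rewards are linear in action features. Agarwal & Zhang (2022) give the closest long-horizon result. They assume Bellman completeness and that all Bellman residuals are linear in one embedding. Bounds based on smoothness are exponential in the action dimension (Krishnamurthy et al., 2020; Bennett et al., 2024).

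Model-based bounds pay for a class of forward models (Foster et al., 2021; Li et al., 2022). Liu et al. (2025) reduce this cost by grouping models. One could group models by their inverse dynamics in their framework. That would still require bounding its decision-estimation coefficient and solving a saddle-point problem over forward models.

**Other Uses of Inverse Models:** Inverse dynamics provably recover *state* representations with small action sets (Efroni et al., 2022; Mhammedi et al., 2023) or linear latent dynamics (Mhammedi et al., 2020). Morin et al. (2026) study their sample efficiency in imitation learning.

**Techniques:** Our shrinkage is a data-dependent form of implicit exploration (Neu, 2015), and the resampling count resembles geometric resampling (Neu & Bartók, 2013). Its analysis uses the leave-one-out leverage argument of Cohen et al. (2015) and is related to sampling for truncated losses (Clarkson et al., 2019). We also use logarithmic smoothing (Sakhi et al., 2024) and tempered posteriors (Zhang, 2006). The two reductions follow the style of Foster & Rakhlin (2020) and Agarwal et al. (2014).

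## 4. Generalization over Actions from Inverse Dynamics

We first state the assumptions. We then treat the supervised problem and the importance weights separately, and finally combine them.

### 4.1 Softmax Inverse Dynamics

Let $\mathcal H$ be the set of functions

$$h(a)=\mathbf 1\{x(a)\in L\}\,\exp\langle x(a),\theta\rangle,$$

where $\theta\in\mathbb R^d$ is unrestricted and $L$ is a linear subspace. The subspace allows deterministic effects. The set $\mathcal H$ is closed under multiplication by nonnegative constants.

**Assumption A1.** For every $(s,s')$, the function $a\mapsto P(s'|s,a)$ belongs to $\mathcal H$.

**Assumption A2.** For every $s$, $\ \sum_{s'}\max_{\pi\in\Pi}P(s'|s,\pi(s))\le\kappa$.

By Bayes' rule, A1 says that the inverse dynamics under uniformly random actions are a softmax. It holds for logits $\langle Wx(a),e(s,s')\rangle$ with any unknown action embedding $W$ and transition encoder $e$. With one-hot descriptions, this is the model of Chandak et al. (2019). The factor of $P(s'|s,a)$ that does not depend on $a$ is unrestricted, and we never estimate it.

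The number $\kappa$ can always be taken to be at most $|\mathcal A|$. If the action influences $s'$ only through an effect with $k$ possible values, then $\kappa=k$ suffices.

Apart from the guarantee of the supervised learner, the proofs of Theorems 1–3 use only the following consequence of A1 and A2:

$$p_{t,\pi}(z)=h_{t,z}(\pi(z))\ \text{ with }h_{t,z}\in\mathcal H,\qquad \sum_z\max_{\pi\in\Pi}p_{t,\pi}(z)\le\kappa. \tag{1}$$

### 4.2 Supervised Learning of the Inverse Model

An *inverse model* $g$ assigns a function $g_z\in\mathcal H$ to each transition. It is *correct* if $g_z$ is a positive multiple of $P(s'|s,\cdot)$ whenever the latter is nonzero.

Suppose the agent draws its policy from a distribution $\lambda$ on $\Pi$. Dropping the round index, let

$$\mu(a|z)=\lambda\{\pi:\pi(z)=a\},\qquad \bar p(z)=\sum_\pi\lambda(\pi)p_\pi(z).$$

The true weights, and the weights predicted by a model $\hat g$, are

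$$w(a)=\frac{h_z(a)}{\bar p(z)},\qquad \hat w(a)=\frac{\hat g_z(a)}{\sum_b\mu(b|z)\hat g_z(b)}. \tag{2}$$

If the second denominator is zero, set $\hat w\equiv1$. Both $w$ and $\hat w$ belong to $\mathcal H$.

The posterior distribution of the action given $z$ is $q=\mu w$, and the model predicts $\hat q=\mu\hat w$. We measure its error by

$$D(z)=\sum_a\Big(\sqrt{q(a)}-\sqrt{\hat q(a)}\Big)^2.$$

A supervised learner outputs a model $\hat g_t$ before seeing $(z_t,A_t)$, possibly using fresh randomness. Let $D_t$ be its error at $z_t$.

**Assumption A3.** With probability at least $1-\delta$, $\ \sum_{t\le T}\mathbf E_t[D_t]\le\mathrm{Est}$, where $\mathrm{Est}\ge\ln(1/\delta)$ is known.

This only asks for accuracy on the agent's own data, and standard learners provide it.

**Lemma 1.** *Let $\mathcal G$ contain a correct model. If $\mathcal G$ is finite, draw $\hat g_t\in\mathcal G$ with probability proportional to the square root of its likelihood on past rounds. Then A3 holds with $\mathrm{Est}=2\ln(|\mathcal G|/\delta)$. Any learner that outputs inverse models and has log-loss regret at most $\mathcal R$ against $\mathcal G$ satisfies A3 with $\mathrm{Est}=\mathcal R+2\ln(1/\delta)$.*

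Appendix A gives the proof.

### 4.3 Sharing Feedback with a Fixed Inverse Model

The weight $\hat w(a)$ can be far too large for an action that is rarely taken. A good policy would then be blamed for losses that it would not have caused. We correct for this as follows.

Say that a list of actions $b_1,\dots,b_m$ *supports* $a$ if

$$x(a)=\sum_{i\le m}c_i\,x(b_i)\quad\text{for some $c$ with }\|c\|_2\le1.$$

Draw $b_1,\dots,b_M$ independently from $\hat q$. This requires no interaction with the environment. Let $N(a)$ be the least $m\le M$ such that $b_1,\dots,b_m$ supports $a$, and let $N(a)=\infty$ if there is none. For $\gamma>0$, define

$$\tilde w(a)=\frac{\hat w(a)}{1+\gamma N(a)\hat w(a)}, \tag{3}$$

with $\tilde w(a)=0$ when $N(a)=\infty$. Since $N(a)\ge1$, we have $\tilde w\le1/\gamma$. Let $\Lambda=1+\ln M$.

The first property of these weights is that they are never much too large. It holds for every action, however unlikely the agent is to take it.

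**Lemma 2.** *Fix $z$ with $\bar p(z)>0$. There is a function $\xi\in[0,1]$ of the draws such that $\mathbf E[\xi]\le7\Lambda D(z)$ and*

$$\tilde w(a)\le w(a)+\xi/\gamma\qquad\text{for all }a\in\mathcal A.$$

The second property is that shrinkage removes little weight from the actions that the agent does take.

**Lemma 3.** *For $\eta>0$, let $Y=1-\sum_a\mu(a|z)\,\tilde w(a)/(1+\eta\tilde w(a))$. Then $Y\in[0,1]$, and in expectation over $z\sim\bar p$ and the draws,*

$$\mathbf E[Y]\le2\kappa\eta+4\kappa\gamma d\Lambda+2\,\mathbf E[D(z)]+\frac{2d}{M+1}.$$

The proofs are in Appendices B and C. Neither lemma involves the norm of $\theta$ or the conditioning of the action descriptions.

### 4.4 Learning the Policy and the Inverse Model Together

#### 4.4.1 Algorithm

We call the resulting method exponential weights with inverse dynamics (EW-ID). We write $\tilde w_t(\pi)$ for the weight (3) of the action $\pi(z_t)$ in round $t$.

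> **Algorithm 1: EW-ID**
>
> Initialize $\lambda_1$ to be uniform on $\Pi$. For $t=1,\dots,T$:
>
> 1. Obtain $\hat g_t$ from the supervised learner.
> 2. Execute $\pi_t\sim\lambda_t$ and observe $z_t$ and $\ell_t(z_t)$.
> 3. Draw $M$ actions from $\hat q$ at $z_t$ and compute the weights (3).
> 4. Set $\lambda_{t+1}(\pi)\propto\lambda_t(\pi)\big/\big(1+\eta\,\tilde w_t(\pi)\ell_t(z_t)\big)$.
> 5. Give $\mu(\cdot|z_t)$, $z_t$ and the label $A_t$ to the supervised learner.

A policy whose actions are poorly supported is charged little loss, so its probability grows. The algorithm needs no other source of exploration.

#### 4.4.2 Guarantees

Assume $T\ge\kappa d\,\mathrm{Est}$, since the regret bound is trivial otherwise. Given $\iota>0$, set

$$M=T,\qquad \eta=\sqrt{\frac{\iota}{\kappa T}},\qquad \gamma=\sqrt{\frac{\mathrm{Est}}{\kappa dT}},\qquad \mathcal B(\iota)=6\sqrt{\kappa T\iota}+32\Lambda\sqrt{\kappa dT\,\mathrm{Est}}.$$

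**Theorem 1.** *Under A1–A3, with $\iota=\ln(|\Pi|/\delta)$, EW-ID satisfies $\mathrm{Reg}\le\mathcal B(\iota)$ with probability at least $1-4\delta$.*

*Proof (outline).* Exponential weights compares the agent's weighted loss with that of any policy. Lemma 3 shows that the first is not much less than the agent's true loss. Lemma 2 shows that the second is not much more than the policy's true loss. The full proof is in Appendix D. ∎

If every loss is set to $1$, the algorithm seeks out policies whose outcomes the data do not yet represent. The resulting dataset evaluates all policies.

**Theorem 2.** *Assume A1–A3 and a fixed start-state distribution. Let $\mathcal Q$ be a finite set of pairs $(\pi,\varphi)$ with $\varphi(z)\in[0,1]$, and let $\Pi$ be the set of policies that occur in it. Run EW-ID with $\ell_t\equiv1$ and $\iota=\ln(2|\mathcal Q|/\delta)$, and let $\omega_t(\pi)=\eta^{-1}\ln(1+\eta\tilde w_t(\pi))$. With probability at least $1-4\delta$, every $(\pi,\varphi)\in\mathcal Q$ satisfies*

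$$\Big|\frac1T\sum_{t}\omega_t(\pi)\varphi(z_t)-\mathbf E_\pi[\varphi]\Big|\le\frac{\mathcal B(\iota)}T.$$

Appendix D also proves this theorem.

EW-ID enumerates $\Pi$. In stationary problems this can be avoided at a polynomial cost in samples, using two oracles. A *likelihood oracle* returns the maximum-likelihood model in $\mathcal G$ on a dataset. A *policy oracle* minimizes $\sum_t c_t(\pi(z_t))$ over $\Pi$, for given efficiently computable costs $c_t$.

**Theorem 3.** *Assume A1 and A2, a fixed start-state distribution and loss $\ell$, a finite class $\mathcal G$ containing a correct model, and $x(a)\in\{-B,\dots,B\}^d$. With probability $1-\delta$, one can find $\hat\pi$ with $\mathbf E_{\hat\pi}[\ell]\le\min_{\pi\in\Pi}\mathbf E_\pi[\ell]+\varepsilon$ using $O(\kappa d^2\ln(2dB)/\varepsilon)$ oracle calls. The number of samples and of all other operations is polynomial in $\kappa$, $d$, $\ln(2B)$, $1/\varepsilon$ and $\ln(|\Pi||\mathcal G|/\delta)$.*

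Appendix E gives the algorithm and its analysis.

## 5. Analysis of Domains, Horizons and Limits

### 5.1 Domains

In each example the action produces an effect that can be decoded from $(s,s')$. The decoder is unknown and is part of the inverse model. Given $s$ and the effect, the next state has an arbitrary distribution that does not depend on the action. It may be an image with moving distractors.

**Maze:** Let $a\in\{0,1\}^n$ cause the displacement $G(s)a$, where $G(s)\in\{-1,0,1\}^{k\times n}$ is unknown. The actions that cause a given displacement satisfy linear equations in $x(a)=(1,a)$. Hence $d=n+1$ and $\kappa\le(2n+1)^k$, although $|\mathcal A|=2^n$.

**Continuous control:** Let $a\in\mathbb R^n$ cause an effect with law $\mathcal N(F(s)+G(s)a,\sigma^2I_k)$, where $\|G(s)a\|_\infty\le1$. Its log-density is quadratic in $a$, so A1 holds with $d=\binom{n+2}2$. Integrating the largest density one coordinate at a time gives $\kappa\le(1+1/\sigma)^k$. The exponent is the dimension of the effect, whatever the number of actuators.

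**Recommender systems:** Let $a$ be a slate of $K$ out of $n$ items. The user scans it in order and clicks the first attractive item, where item $i$ is independently attractive with probability $c_i(s)\in(0,1)$. A click on item $i$ at position $j$ has probability

$$\mathbf 1\{a_j=i\}\,c_i(s)\prod_{l<j}\big(1-c_{a_l}(s)\big).$$

With a one-hot description of each position, $d=nK+1$ and $\kappa\le nK+1$.

### 5.2 Results for Long Horizons

Consider episodes of $H$ steps from a fixed state $s_1$, where the state includes the step number. The agent observes nonnegative rewards $R(S_i,S_{i+1})$ whose sum is at most $1$.

Theorem 1 applies to whole episodes. Take $z=(s_1,\dots,s_{H+1})$, let $\pi(z)$ be the sequence of actions that $\pi$ takes along $z$, and concatenate their descriptions. Products of members of $\mathcal H$ have the same form in the concatenated description. Therefore (1) holds with $dH$ and $\min(\kappa^H,|\Pi|)$ in place of $d$ and $\kappa$, and a correct one-step model gives a correct model of episodes. The usual factor $|\mathcal A|^H$ of agnostic policy search is thus replaced by $\kappa^H$, at the additional cost of the factor $dH\,\mathrm{Est}$ in the second term.

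For polynomial dependence on $H$, we use the Bellman rank of Jiang et al. (2017). Let $\mathcal F$ be a finite class of pairs $f=(\pi_f,V_f)$, where $V_f$ takes values in $[0,1]$ and vanishes at step $H+1$. Let $\Pi=\{\pi_f:f\in\mathcal F\}$ and define

$$\mathcal E_i(f',f)=\mathbf E\big[V_f(S_i)-R(S_i,S_{i+1})-V_f(S_{i+1})\big],$$

where the first $i-1$ actions follow $\pi_{f'}$ and the next follows $\pi_f$.

**Assumption A4.** The class $\mathcal F$ contains an optimal pair $f^\star=(\pi^\star,V^\star)$. Moreover, $\mathcal E_i(f',f)=\langle X_i(f'),W_i(f)\rangle$ for unknown vectors in $\mathbb R^r$ with $\|X_i(f')\|\le1$ and $\|W_i(f)\|\le\zeta$, where $\zeta\ge1$.

**Theorem 4.** *Assume A1, A2 and A4, and let the finite class $\mathcal G$ contain a correct model. With probability $1-\delta$, one can find an $\varepsilon$-optimal policy in*

$$\tilde O\left(\frac{r^2H^3\,\kappa\,\big(\ln(|\mathcal F|/\delta)+d\ln(|\mathcal G|/\delta)\big)}{\varepsilon^2}\right)$$

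*episodes.*

The proof is in Appendix F. The corresponding bound of Jiang et al. (2017) is $\tilde O(r^2H^3|\mathcal A|\ln(|\mathcal F|/\delta)/\varepsilon^2)$.

In Block MDPs with $r$ latent states, and more generally in MDPs whose transitions have rank $r$, A2 is automatic. Fix $s$ and choose a basis of maximum volume among the distributions $P(\cdot|s,\pi(s))$. By Cramer's rule, each of these distributions is a combination of the basis with coefficients in $[-1,1]$. It is therefore bounded by the sum of the basis, which gives $\kappa\le r$. For such MDPs, realizable softmax inverse dynamics can take the place of a small action set.

### 5.3 Lower Bounds

**Theorem 5.** *In each family below, A1 and A2 hold and $\mathcal G$ contains a correct model. Each bound holds on some member of the family, even for agents that choose arbitrary actions after seeing the state. The constant $c>0$ is universal.*

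**(a)** *Let $k\ge2$, let $n,m\ge1$, and let $T\ge knm$ be a multiple of $m$. There is a family with $\kappa\le2k$, $d=n+2$ and $|\Pi|=|\mathcal G|=(kn)^m$ on which every agent has expected regret at least $c\sqrt{knmT}$. There is another with $\kappa=k$, $d=2$, $|\mathcal G|=1$ and $|\Pi|=k^m$ on which it is at least $c\sqrt{kmT}$.*

**(b)** *Let $n\ge4$, $m\ge1$ and $T=\lfloor nm/4\rfloor$. There is a family with $\kappa\le2$, $d=n+1$ and $|\Pi|,|\mathcal G|\le n(2T)^m$ on which every agent has expected regret at least $T/8$. In it, each model depends on the action only through a one-dimensional embedding that does not depend on the state.*

**(c)** *Let $n$ be even and $T\le2^{n/2-2}$. There is a family with $\kappa=d=n+1$ and $|\Pi|=|\mathcal G|=2^n$ with the following property. Any agent that sees next states only for a batch of actions fixed in advance, and only losses afterwards, has expected regret at least $T/2$.*

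Appendix G gives the constructions.

Part (a) matches each term of Theorem 1 up to logarithms. Part (b) shows that $d$ cannot be replaced by the dimension of a learned embedding, and that the costs of $d$ and $\ln|\mathcal G|$ multiply. On the family in part (c), EW-ID has regret $\tilde O(n^{3/2}\sqrt T)$. The expected losses of that family span a space of dimension $2^n$, so guarantees based on linear values are exponential there.

## 6. Conclusion

When the inverse dynamics are a softmax, on-policy supervised prediction of actions is enough for generalization over exponentially large action sets. The number of actions is replaced by the effective number of outcomes, $\kappa$. Learning which actions are alike adds a regret of order $\sqrt{\kappa dT\ln|\mathcal G|}$, which cannot be improved in general.

The gain has two limits. It requires actions with short descriptions, since one-hot descriptions give $d\approx|\mathcal A|$, and Theorem 5(b) shows that this cost is real. It also requires A1, which can fail when the observations merge different effects. Whether an oracle-efficient algorithm can attain the rate of Theorem 1 remains open.

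# Appendix

## A. Proof of Lemma 1

Let $q_t$ be the true posterior at $z_t$, and let $q_{g,t}$ be the posterior predicted by $g$. Define

$$Z_t=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\prod_{i\le t}\sqrt{\frac{q_{g,i}(A_i)}{q_i(A_i)}}.$$

A correct model has $q_{g,i}=q_i$, so $Z_t\ge1/|\mathcal G|$.

The ratio $Z_t/Z_{t-1}$ is the average of $\sqrt{q_{g,t}(A_t)/q_t(A_t)}$ under the distribution from which $\hat g_t$ is drawn. Given $z_t$, the action $A_t$ has law $q_t$. Since $\sum_a\sqrt{q(a)\hat q(a)}=1-D/2$,

$$\mathbf E_t[Z_t/Z_{t-1}]=1-\tfrac12\mathbf E_t[D_t]\le\exp\big(-\tfrac12\mathbf E_t[D_t]\big).$$

Thus $Z_t\exp(\frac12\sum_{i\le t}\mathbf E_i[D_i])$ is a supermartingale starting at $1$. By Markov's inequality, its value at time $T$ is at most $1/\delta$ with probability at least $1-\delta$. This proves the first claim.

For the second, apply the same argument to $Z_t=\prod_{i\le t}\sqrt{q_{\hat g_i,i}(A_i)/q_i(A_i)}$. The log-loss regret bound gives $Z_T\ge e^{-\mathcal R/2}$. ∎

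## B. Proof of Lemma 2

For actions with $\hat w(a)>0$, define

$$u(a)=\ln\frac{w(a)}{\hat w(a)}\in[-\infty,\infty),\qquad \psi(a)=\min\{1,u(a)^2\}.$$

Every draw $b_i$ has $\hat w(b_i)>0$, so we may set

$$\xi=\max_{1\le m\le M}\frac1m\sum_{i\le m}\psi(b_i)\in[0,1].$$

**The mean of $\xi$.** We have $|e^{u/2}-1|\ge(1-e^{-1/2})\min\{1,|u|\}$ and $(1-e^{-1/2})^2\ge1/7$. Hence

$$D(z)\ge\mathbf E_{b\sim\hat q}\big[(e^{u(b)/2}-1)^2\big]\ge\tfrac17\,\mathbf E_{b\sim\hat q}[\psi(b)].$$

Since $\xi\le\sum_{i\le M}\psi(b_i)/i$, it follows that $\mathbf E[\xi]\le7\Lambda D(z)$.

**Extrapolation.** If $\hat w(a)=0$ or $N(a)=\infty$, then $\tilde w(a)=0$ and there is nothing to prove. Otherwise, write $N=N(a)$ and $x(a)=\sum_{i\le N}c_ix(b_i)$ with $\|c\|_2\le1$. We claim that

$$\psi(a)\le\sum_{i\le N}\psi(b_i)\le N\xi. \tag{4}$$

The first inequality is clear if some $\psi(b_i)=1$. Otherwise, every $x(b_i)$ lies in the subspaces of both $w$ and $\hat w$, and therefore so does $x(a)$. On their intersection, $u$ is a linear function of the description. Thus $u(a)=\sum_ic_iu(b_i)$, and Cauchy–Schwarz gives (4).

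**Shrinkage.** Let $v=\sqrt{\psi(a)}\in[0,1]$ and

$$\tau=\frac{\gamma N\hat w(a)}{1+\gamma N\hat w(a)}\in(0,1).$$

Then $\tilde w(a)=(1-\tau)\hat w(a)$ and $w(a)=e^{u(a)}\hat w(a)\ge(1-v)\hat w(a)$. Therefore

$$\tilde w(a)-w(a)\le(v-\tau)\hat w(a)=\frac1{\gamma N}\cdot\tau\cdot\frac{v-\tau}{1-\tau}.$$

If $\tau\ge v$, this is nonpositive. Otherwise, each of the last two factors is at most $v$. By (4), the difference is then at most $\psi(a)/(\gamma N)\le\xi/\gamma$. ∎

## C. Proof of Lemma 3

**A typical action is supported quickly.** Take any vectors $y_0,\dots,y_m\in\mathbb R^d$ as the rows of a matrix. Let $Q$ be the orthogonal projection onto its column space. Then

$$y_i=\sum_jQ_{ij}y_j,\qquad \sum_{j\ne i}Q_{ij}^2=Q_{ii}-Q_{ii}^2,\qquad \sum_iQ_{ii}\le d.$$

If $Q_{ii}\le1/2$, then $y_i=\sum_{j\ne i}Q_{ij}y_j/(1-Q_{ii})$. These coefficients have squared norm $Q_{ii}/(1-Q_{ii})\le1$. At most $2d$ indices have $Q_{ii}>1/2$.

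So among any $m+1$ actions, all but $2d$ are supported by the others. Let $a\sim\hat q$ be independent of the draws. By exchangeability, $\Pr(N(a)>m)\le2d/(m+1)$ for $0\le m\le M$. Consequently,

$$\Pr(N(a)=\infty)\le\frac{2d}{M+1},\qquad \mathbf E\big[N(a)\mathbf 1\{N(a)\le M\}\big]\le2d\Lambda. \tag{5}$$

**The lost weight.** When $N(a)\le M$,

$$\frac{\tilde w(a)}{1+\eta\tilde w(a)}=\frac{\hat w(a)}{1+(\eta+\gamma N(a))\hat w(a)}.$$

Since $\sum_a\mu(a|z)\hat w(a)=1$, we get $Y\in[0,1]$. Put $\chi(a)=\min\{1,(\eta+\gamma N(a))\hat w(a)\}$ when $N(a)\le M$, and $\chi(a)=0$ otherwise. Then

$$Y\le\hat q\{a:N(a)=\infty\}+\sum_a\mu(a|z)\hat w(a)\chi(a).$$

Because $\hat w\le2w+2(\sqrt{\hat w}-\sqrt w)^2$ and $\chi\le1$, the last sum is at most

$$2D(z)+2\sum_a\mu(a|z)w(a)\chi(a).$$

Let $p_{\max}(z)=\max_\pi p_\pi(z)$. On the support of $\mu(\cdot|z)$ we have $\bar p(z)w(a)=h_z(a)\le p_{\max}(z)$. Therefore

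$$\bar p(z)\sum_a\mu(a|z)w(a)\chi(a)\le p_{\max}(z)\sum_{a:N(a)\le M}\hat q(a)\big(\eta+\gamma N(a)\big).$$

By (5), the right side has expectation at most $p_{\max}(z)(\eta+2\gamma d\Lambda)$ over the draws. Summing over $z$, and using (1) and the first part of (5), proves the lemma. ∎

## D. Proofs of Theorems 1 and 2

Let $\xi_t$ and $Y_t$ be the variables of Lemmas 2 and 3 in round $t$. Let $w_t(\pi)$ be the true weight of $\pi(z_t)$, and write $l_t=\ell_t(z_t)$.

### D.1 Three Inequalities

**The policy update.** The normalizing constant in step 4 is

$$\sum_\pi\frac{\lambda_t(\pi)}{1+\eta\tilde w_t(\pi)l_t}=1-\eta l_t\sum_\pi\frac{\lambda_t(\pi)\tilde w_t(\pi)}{1+\eta\tilde w_t(\pi)l_t}\le1-\eta l_t(1-Y_t).$$

For every $\pi$, the product of these constants is at least $|\Pi|^{-1}\prod_t(1+\eta\tilde w_t(\pi)l_t)^{-1}$. Taking logarithms and using $\ln|\Pi|\le\iota$ gives

$$\sum_tl_t\le\sum_tY_t+\frac\iota\eta+\frac1\eta\sum_t\ln\big(1+\eta\tilde w_t(\pi)l_t\big). \tag{6}$$

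**The comparator.** Fix $\pi$ and functions $\varphi_t$ with values in $[0,1]$, each determined before the agent moves in round $t$. Since $z_t$ has law $\bar p$,

$$\mathbf E_t\big[1+\eta w_t(\pi)\varphi_t(z_t)\big]\le\exp\big(\eta\,\mathbf E_{p_{t,\pi}}[\varphi_t]\big).$$

By Lemma 2, at $z_t$ we have

$$\ln(1+\eta\tilde w_t(\pi)\varphi_t)\le\ln(1+\eta w_t(\pi)\varphi_t)+\eta\xi_t/\gamma.$$

Apply Markov's inequality to the supermartingale given by the first display. With probability at least $1-e^{-\iota}$,

$$\frac1\eta\sum_t\ln\big(1+\eta\tilde w_t(\pi)\varphi_t(z_t)\big)\le\sum_t\mathbf E_{p_{t,\pi}}[\varphi_t]+\frac\iota\eta+\frac1\gamma\sum_t\xi_t. \tag{7}$$

**The error terms.** A variable $U_t\in[0,1]$ satisfies $\mathbf E_t[e^{U_t}]\le e^{2\mathbf E_t[U_t]}$. Hence $\sum_tU_t\le2\sum_t\mathbf E_t[U_t]+\ln(1/\delta)$ with probability at least $1-\delta$.

Apply this to $Y_t$ and to $\xi_t$. Lemmas 2 and 3 hold for each value of $\hat g_t$, which is conditionally independent of $z_t$. Together with A3, they give, with probability at least $1-3\delta$,

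$$\sum_tY_t\le4\kappa\eta T+8\kappa\gamma d\Lambda T+5\,\mathrm{Est}+4d,\qquad \sum_t\xi_t\le15\Lambda\,\mathrm{Est}.$$

Since $\kappa,\mathrm{Est}\ge1$ and $T\ge\kappa d\,\mathrm{Est}$, we have $5\,\mathrm{Est}+4d\le9\sqrt{\kappa dT\,\mathrm{Est}}$. Substituting $\eta$ and $\gamma$ yields

$$\sum_tY_t+\frac1\gamma\sum_t\xi_t+\frac{2\iota}\eta\le\mathcal B(\iota). \tag{8}$$

### D.2 Proof of Theorem 1

Apply (7) with $\varphi_t=\ell_t$ to every $\pi\in\Pi$. The total failure probability is $|\Pi|e^{-\iota}=\delta$. Combining (6), (7) and (8) gives $\mathrm{Reg}\le\mathcal B(\iota)$. ∎

### D.3 Proof of Theorem 2

Apply (7) to $(\pi,\varphi)$ and $(\pi,1-\varphi)$ for every pair in $\mathcal Q$. The total failure probability is again $\delta$.

By concavity, $\varphi\ln(1+y)\le\ln(1+\varphi y)$ for $\varphi\in[0,1]$ and $y\ge0$. Writing $\Delta=\iota/\eta+\sum_t\xi_t/\gamma$, we obtain

$$\sum_t\omega_t(\pi)\varphi(z_t)\le T\,\mathbf E_\pi[\varphi]+\Delta,\qquad \sum_t\omega_t(\pi)\big(1-\varphi(z_t)\big)\le T\big(1-\mathbf E_\pi[\varphi]\big)+\Delta.$$

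The first inequality and (8) give the upper bound.

With $l_t=1$, inequality (6) reads $\sum_t\omega_t(\pi)\ge T-\sum_tY_t-\iota/\eta$. Subtracting the second inequality from it gives

$$\sum_t\omega_t(\pi)\varphi(z_t)\ge T\,\mathbf E_\pi[\varphi]-\sum_tY_t-\frac\iota\eta-\Delta\ge T\,\mathbf E_\pi[\varphi]-\mathcal B(\iota).\qquad∎$$

## E. Proof of Theorem 3

We prove $12\varepsilon$-optimality for $\varepsilon\le1/12$. Rescaling $\varepsilon$ then gives the theorem.

**Unsupported sequences are short.** Consider $K'$ actions, none of which is supported by its predecessors. Let $\Sigma$ be the running sum of $x(a)x(a)^\top$. Each new action either raises the rank of $\Sigma$, or lies in its range and has $x(a)^\top\Sigma^+x(a)>1$.

In the second case, the product of the nonzero eigenvalues of $\Sigma$ more than doubles. Up to sign, this product is a coefficient of the characteristic polynomial, so it is a positive integer. It is at most $(K'dB^2)^d$. Counting separately at each rank gives $K'\le d+d^2\log_2(K'dB^2)$. Thus $K'\le K$ for some $K=O(d^2\ln(2dB))$.

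**The algorithm.** Set

$$J=1+\Big\lfloor\frac{\kappa K}\varepsilon\Big\rfloor,\quad C=\frac{J\kappa}\varepsilon,\quad \nu=\frac{\varepsilon^2}{16JC},\quad M=\Big\lceil2C\ln\frac J\varepsilon\Big\rceil,\quad \gamma=\frac\varepsilon{3MC}.$$

Start with any $\pi_1\in\Pi$. In iteration $j$, let $\lambda$ be uniform on $\pi_1,\dots,\pi_j$, and proceed as follows.

1. Collect $n$ transitions and fit $\hat g$ by maximum likelihood.
2. Collect $n$ fresh transitions and perform the resampling in (3) for each.
3. Let $\pi_{j+1}$ minimize the empirical mean of $\tilde w(\pi)$.
4. If this minimum is at least $1-7\varepsilon$, stop and return the minimizer of the empirical mean of $\tilde w(\pi)\ell$.

Each softmax is normalized over at most $J$ actions. Evaluating $\tilde w(a)$ requires solving at most $M$ least-norm problems.

The square-root likelihood ratio of a fixed model has mean $(1-\mathbf E[D]/2)^n$, and that of the maximum-likelihood model is at least $1$. By Markov's inequality and a union bound, $\mathbf E[D]\le2\ln(|\mathcal G|/\delta')/n$ with probability at least $1-\delta'$. Also, $\tilde w\le1/\gamma$, so Hoeffding's inequality applies in steps 3 and 4. A polynomial $n$ therefore ensures the following in all of the first $J$ iterations, with probability at least $1-\delta$:

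- $\mathbf E[D]\le\min\{\varepsilon\nu/C,\ \varepsilon\gamma/(7\Lambda)\}$.
- For every $\pi\in\Pi$, both empirical means are within $\varepsilon$ of their expectations.

**Covered outcomes keep their weight.** Consider $z$ with $p_{\max}(z)>0$. Call $b\in\{\pi_1(z),\dots,\pi_j(z)\}$ *active* at $z$ if $h_z(b)\ge(\varepsilon/\kappa)p_{\max}(z)$. Call $\pi$ *covered* at $z$ if the list of distinct active actions supports $\pi(z)$.

Suppose $\pi$ is covered at $z$. Then some action is active, so $p_{\max}(z)/C\le\bar p(z)\le p_{\max}(z)$. It follows that $w(\pi)\le C$ and that every active $b$ has $q(b)\ge1/C$.

Suppose also that $D(z)\le\nu$. Every active $b$ then satisfies

$$\Big|\sqrt{\hat q(b)/q(b)}-1\Big|\le\sqrt{\nu C}=\frac{\varepsilon}{4\sqrt J}.$$

Hence $\hat q(b)\ge1/(2C)$ and $|u(b)|\le\varepsilon/\sqrt J$. As in Appendix B, Cauchy–Schwarz gives $|u(\pi(z))|\le\varepsilon$.

With probability at least $1-\varepsilon$, the $M$ draws contain every active action. In that case $N(\pi(z))\le M$ and $\gamma N\hat w(\pi)\le\varepsilon$, so

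$$\tilde w(\pi)\ge\frac{e^{-\varepsilon}}{1+\varepsilon}\,w(\pi)\ge(1-2\varepsilon)w(\pi).$$

The covered outcomes with $D(z)>\nu$ have $p_\pi$-probability at most $C\,\mathbf E[D]/\nu\le\varepsilon$. Altogether,

$$\mathbf E[\tilde w(\pi)]\ge p_\pi\{z:\pi\text{ is covered at }z\}-4\varepsilon. \tag{9}$$

**Termination.** If iteration $j$ does not stop, then $\mathbf E[\tilde w(\pi_{j+1})]<1-6\varepsilon$. By (9), $\pi_{j+1}$ is uncovered with probability more than $2\varepsilon$ under its own outcome distribution. The outcomes at which its action will not be active have probability at most $(\varepsilon/\kappa)\sum_zp_{\max}(z)\le\varepsilon$.

So $\pi_{j+1}$ adds an unsupported active action on a set of $p_{\max}$-mass at least $\varepsilon$. Each $z$ belongs to at most $K$ such sets, and the total mass is at most $\kappa$. Hence at most $\kappa K/\varepsilon<J$ iterations fail to stop.

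**Correctness.** At termination, $\mathbf E[\tilde w(\pi)]\ge1-8\varepsilon$ for all $\pi$. Lemma 2 gives $\mathbf E[\tilde w(\pi)\varphi]\le\mathbf E_\pi[\varphi]+\varepsilon$ for $\varphi=\ell$ and for $\varphi=1-\ell$. Therefore

$$\mathbf E_\pi[\ell]-9\varepsilon\le\mathbf E[\tilde w(\pi)\ell]\le\mathbf E_\pi[\ell]+\varepsilon.$$

Empirical minimization loses a further $2\varepsilon$, so the returned policy is $12\varepsilon$-optimal. ∎

## F. Proof of Theorem 4

We use the elimination scheme of Jiang et al. (2017), with Theorem 2 in place of uniform action sampling. The determinant argument follows Du et al. (2021).

Let $\varepsilon'=\varepsilon/(2H)$ and $\beta=\varepsilon'^2/(2\zeta^2)$. Let $m$ be the least positive integer with $2^m>(1+m/(\beta r))^r$, so that $m=O(r\ln(2H\zeta/\varepsilon))$. Let $\alpha=\varepsilon'/\sqrt{8m}$. Starting from all of $\mathcal F$, repeat the following steps.

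1. Choose a surviving $f'$ that maximizes $V_{f'}(s_1)$.
2. Run $\pi_{f'}$ to estimate every $\mathcal E_i(f',f')$ within $\varepsilon/(4H)$. If all estimates are at most $3\varepsilon/(4H)$, return $\pi_{f'}$. Otherwise, select a step $i$ with a larger estimate.
3. Estimate $\mathcal E_i(f',f)$ within $\alpha$ for all $f\in\mathcal F$. Eliminate every $f$ whose estimate exceeds $\alpha$ in absolute value.

For step 3, apply Theorem 2 with the learner of Lemma 1. The start-state distribution is the law of $S_i$ under $\pi_{f'}$. The pairs are $(\pi_f,\varphi_f)$, where

$$\varphi_f(s,s')=\tfrac13\big(2+V_f(s)-R(s,s')-V_f(s')\big)\in[0,1].$$

This takes $\tilde O\big(\kappa(\ln(|\mathcal F|/\delta)+d\ln(|\mathcal G|/\delta))/\alpha^2\big)$ episodes. Step 2 takes $\tilde O(H^2/\varepsilon^2)$ episodes. By a union bound, we may assume that all estimates in the first $Hm$ iterations have the stated accuracy.

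**Correctness.** The pair $f^\star$ has zero Bellman errors and is never eliminated. Hence $V_{f'}(s_1)\ge V^\star(s_1)$. By telescoping, $V_{f'}(s_1)$ exceeds the value of $\pi_{f'}$ by $\sum_i\mathcal E_i(f',f')$. This is at most $\varepsilon$ when the algorithm returns.

**Termination.** Suppose that a step $i$ is selected $m$ times, with pairs $f_1,\dots,f_m$. Abbreviate $X_j=X_i(f_j)$ and $W_j=W_i(f_j)$. The selection rule gives $\langle X_j,W_j\rangle>\varepsilon'$. Since $f_j$ survived the earlier eliminations, $|\langle X_l,W_j\rangle|\le2\alpha$ for $l<j$.

With $\Sigma_j=\beta I+\sum_{l<j}X_lX_l^\top$, we get

$$W_j^\top\Sigma_jW_j\le\beta\zeta^2+4m\alpha^2=\varepsilon'^2.$$

Cauchy–Schwarz gives $X_j^\top\Sigma_j^{-1}X_j>1$, so the determinant more than doubles at each $j$. Thus

$$2^m\beta^r<\det\Sigma_{m+1}\le(\beta+m/r)^r,$$

which contradicts the choice of $m$. The algorithm therefore returns within $Hm$ iterations. Since $\alpha^{-2}=32mH^2/\varepsilon^2$, the stated bound follows. ∎

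## G. Proof of Theorem 5

**Part (a).** We use the lower bound of Auer et al. (2002, Theorem 5.1 and its proof). For $K\ge2$ and $T'\ge K$, there is $\Delta\in(0,1/4]$ with the following property. Let one uniformly chosen arm have Bernoulli losses with mean $1/2-\Delta$, and let the other $K-1$ arms have mean $1/2$. Then every algorithm's expected loss over $T'$ rounds exceeds that of the best arm by at least $c\sqrt{KT'}$.

Present $m$ start states for $T/m$ rounds each, with an independent instance in each state. Let $\Pi$ contain all maps from these states to actions. Rounds in one state carry no information about another, so the expected regret is at least $cm\sqrt{KT/m}=c\sqrt{KmT}$.

For the first family, let the arms be the pairs $(i,j)\in[k]\times[n]$, with $x(i,j)=(1,i,\mathbf e_j)$, where $\mathbf e_j$ is a standard basis vector. The next state is $(i,y)$, where $y$ is the Bernoulli loss. The probability of the next state $(i_0,y)$ has the form $\mathbf 1\{i=i_0\}e^{\theta_j}$. This belongs to $\mathcal H$, with $L=\{x:x_2=i_0x_1\}$. There are $2k$ next states and $(kn)^m$ instances, and $K=kn$.

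For the second family, take $K=k$ and $x(i)=(1,i)$. Let the next state equal the action, and let the environment draw the Bernoulli losses. The inverse dynamics are then known.

**Part (b).** There are $n$ actions with $x(j)=(1,\mathbf e_j)$, and the start state in round $t$ is $t$. Draw $j^\star$ uniformly from $[n]$. Independently, draw $\sigma:[T]\to\{0,1\}$ from an $m$-wise independent family of fair bits. A family of size at most $(2T)^m$ is given by one bit of a random polynomial of degree less than $m$ over a binary field with between $T$ and $2T$ elements.

The next state is a bit $y$, which is also the loss. It equals $\sigma(t)$ under action $j^\star$ and is a fair coin under any other action. This satisfies A1 and depends on the action only through the embedding $\mathbf 1\{j=j^\star\}$.

For each $(j^\star,\sigma)$, let $\Pi$ contain the policy that plays $j^\star$ when $\sigma(t)=0$ and some other fixed action otherwise. The matching policy has expected total loss $T/4$.

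The first $m$ plays of $j^\star$ read distinct coordinates of $\sigma$. They return independent fair bits, even when the coordinates are chosen adaptively. So until the agent selects $j^\star$ for the $(m+1)$-th time, the interaction has the same law as one in which every outcome is a fair coin.

In that interaction, $j^\star$ is independent of the agent's actions and is played $T/n\le m/4$ times on average. It is therefore played more than $m$ times with probability at most $1/4$. Each round thus has expected loss at least $\frac34\cdot\frac12$, and the expected regret is at least $T/8$.

**Part (c).** There is one start state. Let $\mathcal A=\{0,1\}^n$ and $x(a)=(1,a)$, and draw $a^\star$ uniformly. The next state is the length of the longest common prefix of $a$ and $a^\star$. The loss is $0$ if this length is $n$, and $1$ otherwise. Each next state corresponds to fixing some coordinates of $a$, so A1 holds and $\kappa=n+1$.

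With probability at least $1-T2^{-n/2}$, no action in the initial batch agrees with $a^\star$ on the first $n/2$ coordinates. This event, and the batch's observations on it, do not depend on the last $n/2$ coordinates of $a^\star$. Those coordinates therefore remain uniform.

Afterwards, the agent sees only the loss $1$ until it plays $a^\star$. It does so with conditional probability at most $T2^{-n/2}$. Hence its regret equals $T$ with probability at least $1-2T2^{-n/2}\ge1/2$. ∎
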